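# Overlap at the Fixed Point: A Short Proof of the Return-Gap Bound for Offline Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This note simplifies the main guarantee of CLARE, the offline inverse reinforcement learning method of Yue et al. (2023). The guarantee bounds the return gap between the expert and a policy trained in an estimated model. We prove it, with the same hypotheses and constants, by summing one pointwise comparison for the minimum of two occupancy measures. No induction over time, value function, matrix inverse, coupling or cross term is needed. One further line improves the constant and recovers the tight simulation lemma of Lobel and Parr (2024) for a shared reward. Taking a minimum also reduces the optimization of the bound to a single chain of inequalities.

## 1 Introduction

Offline inverse reinforcement learning (IRL) infers a reward from recorded behavior, without access to the environment. Model-based methods fit a dynamics model to the records and train a policy inside it. Their analysis must therefore relate what a policy does in the model to what it earns under the true dynamics.

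For CLARE, this is the role of Theorem 4.2 of Yue et al. (2023), the result announced in their abstract. It bounds the return gap by the model error along the policy's rollouts plus two distribution mismatches. Their Theorem 4.3 minimizes the bound and thereby determines the algorithm's weights. The difficulty is *compounding error*, since one wrong transition affects every later step. The original proof handles it with three lemmas, an induction and a rearranged double series. Shorter routes are known, but they still decompose the error and estimate the pieces. This leads to our question: "Can compounding error be bounded without decomposing it?"

It can, if one follows the mass that the true and estimated occupancy measures *share*. The Bellman flow map is monotone in both the measure and the dynamics, so this shared mass satisfies a flow inequality. Summing that inequality gives the required bound.

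Measuring model error by overlap is an idea we take from Lobel and Parr (2024), who propagate it step by step under a uniform error bound. Our contribution is to apply it once, directly to the discounted occupancy measures. This removes the induction and allows the error to vary across state-action pairs, as CLARE requires.

## 2 Preliminaries

**Markov decision process.** As in the analysis of Yue et al., the state space $\mathcal S$ and action space $\mathcal A$ are finite. We write $x$ for a state-action pair, $T$ for the true dynamics, $\mu$ for the initial distribution, $R$ for the reward and $\gamma\in(0,1)$ for the discount factor. Let $\langle v,g\rangle=\sum_x v(x)g(x)$.

If $p_h$ is the law of $(s_h,a_h)$ under a stationary policy $\pi$, the occupancy measure of $\pi$ is the probability vector $\rho^\pi=(1-\gamma)\sum_{h\ge0}\gamma^hp_h$. Its normalized return is $J(\pi)=\langle\rho^\pi,R\rangle$. Separating the term $h=0$ and using $p_{h+1}(s,a)=\pi(a|s)\sum_xp_h(x)T(s|x)$ gives the Bellman flow equation

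$$
\rho^\pi(s,a)=\pi(a|s)\Big[(1-\gamma)\mu(s)+\gamma\sum_x\rho^\pi(x)\,T(s|x)\Big].\tag{1}
$$

**Total variation and overlap.** For probability vectors $p$ and $q$, let $D_{\rm TV}(p,q)=\frac12\|p-q\|_1$. Their *overlap* $p\wedge q$ is their pointwise minimum. Summing $|p-q|=p+q-2(p\wedge q)$ gives

$$
\|p\wedge q\|_1=1-D_{\rm TV}(p,q).\tag{2}
$$

**Offline IRL.** The expert $\pi^E$ has occupancy measure $\rho^E$, and the expert data have empirical distribution $\tilde\rho^E$. The learner holds an arbitrary estimated model $\widehat T$. Under this model, $\pi$ has occupancy measure $\hat\rho^\pi$, which satisfies (1) with $\widehat T$ in place of $T$. The local model error is

$$
\varepsilon(x)=D_{\rm TV}\big(T(\cdot|x),\widehat T(\cdot|x)\big).
$$

## 3 Overlap at the fixed point

A natural way to compare $\rho^\pi$ and $\hat\rho^\pi$ is to subtract their flow equations. Both the measure and the dynamics differ, so one must then insert a cross term and estimate two signed quantities. Taking the minimum avoids this, in two steps.

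***(I) Compare.*** In either flow equation, replace the measure on the right by $\rho^\pi\wedge\hat\rho^\pi$ and the dynamics by $T\wedge\widehat T$. Neither right-hand side increases, and the two become identical. Their common value is therefore a lower bound for the overlap.

***(II) Sum.*** Adding over all state-action pairs and applying (2) yields the following lemma.

**Lemma 3.1.** *For every stationary policy $\pi$,*

$$
(1-\gamma)\,D_{\rm TV}(\rho^\pi,\hat\rho^\pi)\le\gamma\,\langle\rho^\pi\wedge\hat\rho^\pi,\varepsilon\rangle.\tag{3}
$$

The right-hand side charges model error only to mass that the two measures share.

## 4 Theoretical analysis

We first derive the return-gap bound and then minimize it. Appendix A contains all proofs, which rely on no outside result. The minimax identity in Theorem 4.1 of Yue et al. is independent of these statements and is not treated here.

### 4.1 Bounding the return gap

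**Theorem 4.1** (Theorem 4.2 of Yue et al., 2023). *Let $|R|\le1$ and $C=\frac{2\gamma}{1-\gamma}$. Every stationary policy $\pi$ satisfies*

$$
J(\pi^E)-J(\pi)\le C\,\mathbb E_{x\sim\hat\rho^\pi}[\varepsilon(x)]+2\Big(D_{\rm TV}(\hat\rho^\pi,\tilde\rho^E)+D_{\rm TV}(\tilde\rho^E,\rho^E)\Big).\tag{4}
$$

The theorem uses Lemma 3.1 only after enlarging the overlap to $\hat\rho^\pi$. Accounting for the added mass improves the constant. We state the improvement for any upper estimate of the model error, since a learner rarely knows $\varepsilon$ itself.

**Corollary 4.1.** *Let $u\ge\varepsilon$ pointwise and $u^{\min}=\min_xu(x)$. Then*

$$
D_{\rm TV}(\rho^\pi,\hat\rho^\pi)\le\frac{\gamma\,\langle\hat\rho^\pi,u\rangle}{1-\gamma+\gamma u^{\min}},\tag{5}
$$

*and the first term on the right of (4) may be replaced by twice the right-hand side of (5).*

***Remarks.*** For a constant estimate $u\equiv e$, the bound in (5) is $\gamma e/(1-\gamma+\gamma e)$. With rewards in $[0,1]$, the unnormalized values in the two models thus differ by at most

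$$
\frac1{1-\gamma}-\frac1{1-\gamma(1-e)}.
$$

This is Theorem 1 of Lobel and Parr (2024) when the two models share a reward. Hence (5) contains both that bound and the occupancy-weighted bound used by CLARE.

### 4.2 Minimizing the bound

Put $c=C\varepsilon$, $c^{\min}=\min_xc(x)$ and $\kappa=c^{\min}+2$. The right-hand side of (4) depends on the policy only through $f(\hat\rho^\pi)$, where

$$
f(p)=\langle p,c\rangle+2D_{\rm TV}(p,\tilde\rho^E).
$$

A unit of expert mass at $x$ can stay there at cost $c(x)$, or move to a cheapest pair at cost $\kappa$. The optimum takes the cheaper option for each unit.

**Theorem 4.2** (cf. Theorem 4.3 of Yue et al., 2023). *Let $\mathcal N=\{x:c(x)=c^{\min}\}$ and $\Delta=|\mathcal N|^{-1}\sum_{x:\,c(x)>\kappa}\tilde\rho^E(x)$. The minimum of $f$ over probability vectors is $\langle\tilde\rho^E,c\wedge\kappa\rangle$, and it is attained at*

$$
\rho^*(x)=\begin{cases}\tilde\rho^E(x)+\Delta,&x\in\mathcal N,\\ 0,&c(x)>\kappa,\\ \tilde\rho^E(x),&\text{otherwise.}\end{cases}
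$$

***Remarks.*** This is the statement established in Appendix B.3 of Yue et al., where the minimization also runs over all probability vectors and $\mathcal N$ is the full set of minimizers of $c$. Their main text calls $\rho^*$ an occupancy measure, which needs a qualification. If some policy has occupancy measure $\rho^*$ under $\widehat T$, it minimizes the bound (4). Such a policy need not exist, as Section 5 shows.

## 5 Comparison and examples

This section addresses three questions: (1) What does the proof save over known ones? (2) Is Lemma 3.1 sharp? (3) Can a policy always realize $\rho^*$?

**Comparison with known proofs.** Once the model and the environment have been compared, (4) follows from the triangle inequality. The table lists what each route, in its usual form, needs for that comparison.

| Route | Ingredients | Local errors | Tight for uniform error |
|---|---|---|---|
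| Time marginals (Yue et al.) | Chain rule for $D_{\rm TV}$, induction, double series | Yes | No |
| Telescoping (Luo et al.; Yu et al.) | Value function and its bound, telescoping identity, Hölder's inequality | Yes | No |
| Subtracting flow equations | Cross term, three norm estimates | Yes | No |
| Stepwise overlap (Lobel and Parr) | Identity (2), comparison at each step, induction, geometric series | No | Yes |
| Lemma 3.1 | Identity (2), one comparison | Yes | Yes |

Subtraction is the shortest earlier route we know. Dropping the superscript $\pi$ and writing $(vT)(s)=\sum_xv(x)T(s|x)$, it reads

$$
\begin{aligned}
\|\rho-\hat\rho\|_1=\gamma\|\rho T-\hat\rho\widehat T\|_1
&\le\gamma\|(\rho-\hat\rho)T\|_1+\gamma\|\hat\rho(T-\widehat T)\|_1\\
&\le\gamma\|\rho-\hat\rho\|_1+2\gamma\langle\hat\rho,\varepsilon\rangle.
\end{aligned}
$$

It inserts $\hat\rho T$ and then uses the triangle inequality, non-expansiveness of $T$ and convexity of the norm. This is already brief, so our saving in length over it is small. The simplification is that the cross term and all three estimates give way to one fact: products of nonnegative numbers are monotone. The conclusion is also stronger, because subtraction charges the unshared mass $\hat\rho-\rho\wedge\hat\rho$ in both of its terms.

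**Sharpness.** Take states $\{0,1\}$, one action and $\mu=(1,0)$. Under $T$, both states are absorbing. Under $\widehat T$, state $1$ is absorbing and state $0$ moves to state $1$ with probability $e$. Then

$$
\varepsilon=(e,0),\qquad\rho=(1,0),\qquad\hat\rho=(1-d,d),\qquad d=\frac{\gamma e}{1-\gamma+\gamma e}.
$$

Since $(1-\gamma)d=\gamma e(1-d)$, equality holds in (3) for all $\gamma$ and $e$. It also holds in (5) for every $u=(e,v)$ with $0\le v\le e$.

**Realizability.** Keep these dynamics, and set $e=1$, $\gamma=\frac23$ and $\mu=(\frac12,\frac12)$. Let $\tilde\rho^E=\rho^E=(\frac12,\frac12)$. Then $c=(4,0)$, so $\rho^*=(0,1)$ and $f(\rho^*)=1$. The only policy has $\hat\rho=(\frac16,\frac56)$ and $f(\hat\rho)=\frac43$. Thus $\rho^*$ is in general a target distribution that policies can only approximate.

## 6 Related work

**Simulation lemmas.** Bounds on value error in terms of model error go back to Kearns and Singh (2002). Janner et al. (2019) argue through time marginals, as do Yue et al. (2023). Luo et al. (2019) and Yu et al. (2020, Lemma 4.1) use a telescoping identity, which also implies Theorem 4.1. Achiam et al. (2017) use the matrix-inverse form of subtraction for a change of policy. The closest work is Lobel and Parr (2024), who credit related machinery to Jiang et al. (2016). Inequality (6) below is the fixed-point counterpart of their one-step overlap comparison.

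**Perturbed Markov chains.** An occupancy measure is the stationary law of a chain that restarts with probability $1-\gamma$. Ng et al. (2001) compare such chains by coupling in their study of PageRank. Johndrow and Mattingly (2017) give the subtraction argument for stationary laws (Proposition 3) and a sharp coupling bound with leading term $\epsilon/(\alpha+\epsilon)$ (Theorem 5). Lemma 3.1 expresses the same balance between separating and reuniting that underlies those couplings. We claim its direct derivation as our contribution, and make no priority claim for the inequality itself.

**Total variation penalties.** The optimal value in Theorem 4.2 appears in robust reinforcement learning, where Tang et al. (2025) present it as a duality formula. Charalambous et al. (2013) solve the constrained version by splitting a difference of measures into its positive and negative parts. Appendix A.4 applies that splitting to the penalized problem.

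## 7 Conclusion

The return-gap bound of CLARE follows from monotonicity of the Bellman flow map, applied once to the overlap of two occupancy measures. The resulting occupancy inequality is sharp and also contains the tight bound for uniform model error. A second overlap, taken with the expert data, identifies the distribution that minimizes the bound.

## A Proofs

Fix $\pi$ and write $\rho=\rho^\pi$, $\hat\rho=\hat\rho^\pi$, $m=\rho\wedge\hat\rho$ and $d=D_{\rm TV}(\rho,\hat\rho)$. Sections A.1 and A.2 form the whole proof of the main theorem.

### A.1 Proof of Lemma 3.1

By their flow equations (1), both $\rho(s,a)$ and $\hat\rho(s,a)$ are at least the right-hand side below. Hence so is their minimum:

$$
m(s,a)\ge\pi(a|s)\Big[(1-\gamma)\mu(s)+\gamma\sum_xm(x)\,(T\wedge\widehat T)(s|x)\Big].\tag{6}
$$

By (2), $m$ has mass $1-d$ and $(T\wedge\widehat T)(\cdot|x)$ has mass $1-\varepsilon(x)$. Summing (6) over $(s,a)$ therefore gives

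$$
1-d\ge(1-\gamma)+\gamma\big(1-d-\langle m,\varepsilon\rangle\big),
$$

which is $(1-\gamma)d\le\gamma\langle m,\varepsilon\rangle$. ∎

### A.2 Proof of Theorem 4.1

By $|R|\le1$ and the triangle inequality,

$$
J(\pi^E)-J(\pi)\le\|\rho^E-\rho\|_1\le2d+2D_{\rm TV}(\hat\rho,\tilde\rho^E)+2D_{\rm TV}(\tilde\rho^E,\rho^E).\tag{7}
$$

Lemma 3.1 and $m\le\hat\rho$ give $2d\le C\langle\hat\rho,\varepsilon\rangle$. ∎

### A.3 Proof of Corollary 4.1

The vector $\hat\rho-m$ is nonnegative and has mass $d$. By Lemma 3.1 and $\varepsilon\le u$,

$$
(1-\gamma)d\le\gamma\langle m,u\rangle=\gamma\langle\hat\rho,u\rangle-\gamma\langle\hat\rho-m,u\rangle\le\gamma\langle\hat\rho,u\rangle-\gamma u^{\min}d.
$$

Rearranging gives (5). Substituting (5) into (7) gives the second claim. ∎

### A.4 Proof of Theorem 4.2

Write $q=\tilde\rho^E$. For a probability vector $p$, let $w=p\wedge q$. By (2), the nonnegative vectors $p-w$ and $q-w$ both have mass $D_{\rm TV}(p,q)$. Since $c+2\ge\kappa$,

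$$
f(p)=\langle w,c\rangle+\langle p-w,c+2\rangle\ \ge\ \langle w,c\rangle+\langle q-w,\kappa\rangle\ \ge\ \langle q,c\wedge\kappa\rangle.
$$

The vector $\rho^*$ is a probability vector, because it adds to $\mathcal N$ exactly the mass that it removes from $\{c>\kappa\}$. For $p=\rho^*$ we have

$$
p-w=\Delta\,\mathbf 1_{\mathcal N},\qquad w=q\,\mathbf 1[c\le\kappa],\qquad q-w=q\,\mathbf 1[c>\kappa].
$$

The first identity makes the first inequality an equality, since $c+2=\kappa$ on $\mathcal N$. The other two do the same for the second inequality. ∎
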